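# Realizing the Potency of an Experiment Can Take Triply Exponentially Many Participants

Claude

*Autonomous unpublished manuscript*

## Abstract

The epistemic potency of an experiment is the reduction in the width of causal bounds that it guarantees, assuming its outcome distribution is learned exactly. We determine how many participants it can take to deliver this guarantee. We construct a causal graph on $n$ binary variables and a strictly positive observational distribution, within a constant factor of uniform, for which the bounds on the average treatment effect have width above $0.99$. A single-arm trial point-identifies the effect, whatever its outcome. Yet with up to $2^{2^{2^{n-O(\sqrt n)}}}$ participants, every valid 95% confidence interval contains the entire observational bounds with probability above $3/4$, under every compatible model. For one trial on binary variables and observational probabilities with a common denominator of $O(n)$ bits, we show that $2^{2^{2^{n+O(\log n)}}}$ participants always deliver the potency up to any fixed additive error. The same scale governs pruning: identifiable experiments are useless, but an experiment whose outcome is known in advance to triply exponential precision can have full potency.

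## 1 Introduction

When observational data only bound a causal effect, an analyst must decide which experiments are worth their cost. Maringgele and Etesami (2026) rank experiments by *epistemic potency*, the reduction in bound width under the least favorable outcome. They also give graphical rules for discarding experiments of zero potency. One rule discards every experiment whose outcome is identifiable from the observational distribution.

Both the ranking and this rule treat the outcome of an experiment as an exact vector of probabilities. A real trial returns a sample. One would like to show that a trial of reasonable size delivers most of its potency. One would also like to discard experiments whose outcomes are *almost* identifiable.

We therefore ask: *how precisely must an experiment be measured before the bounds tighten as its potency promises?* We give the analyst the graph and the exact observational distribution, so that sampling error comes only from the trial. All observed variables are binary.

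We prove the following results.

- **Lower bound.** A single-arm trial can reduce the bounds on the average treatment effect (ATE) from width almost 1 to a point, and still guarantee no tightening with $2^{2^{2^{n-O(\sqrt n)}}}$ participants. On a graph with 33 variables, $10^{19728}$ participants are too few (Sections 4 and 5).
- **Limits of pruning and selection.** The possible outcomes of this trial are triply exponentially close to one another. In a variant, maximizing potency selects this trial over an alternative that is informative at ordinary sample sizes (Section 4).
- **Matching upper bound.** For one trial and observational probabilities with a common denominator of at most $4^n$, the third iterated logarithm of the worst-case sample size is $(1+o(1))n$. The same holds for the inverse tolerance at which nearly identifiable trials can be pruned (Section 6).

### 1.1 Related Work

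**Partial identification and experiment selection.** Balke and Pearl (1997) obtain sharp bounds by linear programming. Zhang et al. (2022) and Duarte et al. (2024) treat general discrete graphs by polynomial programming, and Bellot (2026) characterizes when one linear program suffices on graphs with at most two latents per district. Maringgele and Etesami (2026) show that maximizing potency under a budget is NP-hard. Their robustness analysis concerns sampling error in the observational data. Our obstacle is statistical and remains with one candidate experiment and unlimited computation.

**Stability and sample size.** The closest earlier lower bound we know is due to Schulman and Srivastava (2016). They exhibit graphically identifiable effects with condition number $\Omega(\exp(n^{0.49}))$, a loss of $\Omega(n^{0.49})$ bits of precision. Gordon et al. (2021) bound the condition number when districts are small. In our example, identification comes from tight inequality constraints, and the loss is $2^{2^{n-O(\sqrt n)}}$ bits. Cheng et al. (2026) derive sample sizes for bounds on probabilities of causation by the delta method. We pass between precision and sample size by the standard two-point and modulus-of-continuity arguments (Donoho and Liu, 1991; Low, 1997).

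**Techniques.** Repeated squaring is the classical source of very small solutions of polynomial systems; see Jeronimo et al. (2013, Example 13). Their main theorem, together with the reduction of latent variables to few values (Rosset et al., 2018), yields our upper bound. Computing with additions and inversions follows Abrahamsen et al. (2018). Hiding a bit in a parity, so that local checks reveal nothing about it, is an idea from zero-knowledge proofs (Kilian et al., 1997). We also use the equality case of the instrumental inequality (Pearl, 1995). The new step is to make a positive distribution on $n$ bits enforce $2^{n-O(\sqrt n)}$ squarings of an unknown causal effect without revealing it.

## 2 Preliminaries

**Models.** We work with structural causal models (SCMs) on an acyclic directed mixed graph (ADMG) $\mathcal G$ with $n$ binary observed variables $\boldsymbol V$. Each bidirected edge carries a latent variable and each observed variable has private noise. These exogenous variables are mutually independent. An SCM is *compatible* if it induces the given distribution $P(\boldsymbol V)$, and we assume that one exists. Logarithms are to base 2.

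**Queries.** A query $\theta$ is the probability of a conjunction of counterfactual statements, or a difference of two such probabilities. Its sharp bounds over compatible models are $[L_\theta,U_\theta]$, with width $\mathcal W_\theta$.

**Trials.** A *trial* $\tilde a$ sets some variables to fixed values and records some of the others. Its *outcome* is the joint law of the recorded variables. For a set $a$ of trials, $Q_a(M)$ is the concatenation of their outcomes in the model $M$. The *diameter* $\operatorname{diam}(a)$ is the supremum of $\|Q_a(M)-Q_a(M')\|_2$ over compatible $M,M'$. A trial whose outcome is determined by $P$ has diameter zero.

**Potency.** We use the coupled form of the definition of Maringgele and Etesami (2026):

$$
\mathcal W_\theta(a)=\sup\{\theta(M)-\theta(M') : M,M'\text{ compatible},\ Q_a(M)=Q_a(M')\},
$$

and $pot_\theta(a)=\mathcal W_\theta-\mathcal W_\theta(a)$.

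## 3 Finite-Sample Potency

**Setup.** Each trial in $a$ now yields $N$ independent draws. An *interval rule* maps these draws to an interval. It may be randomized and may depend on $\mathcal G$ and $P$ in any way. It is *valid* if it covers $\theta(M)$ with probability at least $0.95$ under every compatible $M$.

**Definition 3.1 (Finite-Sample Potency).** Let $\mathcal W^N_\theta(a)$ be the infimum of all $w$ such that some valid rule always returns an interval of length at most $w$. Set $pot^N_\theta(a)=\mathcal W_\theta-\mathcal W^N_\theta(a)$.

In words, $pot^N_\theta(a)$ is the tightening that can be guaranteed before enrolling $N$ participants per trial.

**Example 3.2.** Take the graph $X\to Y$, $X\leftrightarrow Y$, the ATE, and the trial $\tilde a=P(Y\mid do(X{=}1))$. Here $\mathcal W_\theta=1$ and $pot_\theta(\tilde a)=P(X{=}0)$. Hoeffding's inequality gives $pot^N_\theta(\tilde a)\ge P(X{=}0)-3/\sqrt N$, so the potency is delivered quickly.

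**Lemma 3.3.** Suppose the laws of the full sample under compatible models $M,M'$ are within total variation distance $\delta<0.9$. Under $M$, every valid rule covers both $\theta(M)$ and $\theta(M')$ with probability at least $0.9-\delta$. Hence $\mathcal W^N_\theta(a)\ge|\theta(M)-\theta(M')|$. In particular, $0\le pot^N_\theta(a)\le pot_\theta(a)$.

Proofs are collected in Appendix A.

## 4 A Potent Trial That Is Nearly Identifiable

**Theorem 4.1.** Let $g,d\ge2$ be integers and let $\eta\le2^{-7}$ be a power of $1/2$. Put

$$
n=g(d+6)+\lceil\log g\rceil+12,\qquad m=2^{d(g-1)}.
$$

There are an ADMG on $n$ binary variables and a distribution $P$, all of whose entries are positive integer multiples of $\eta^32^{-n-6}$ and at most $2^{4-n}$, with the following properties. Let

$$
\theta=P(Y{=}1\mid do(X{=}1))-P(Y{=}1\mid do(X{=}0)),
$$

and let $\tilde a$ be the trial $do(X{=}1)$ that records $Y$ and any subset of the remaining variables.

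1. The trial has full potency: $\mathcal W_\theta(\tilde a)=0$ and $pot_\theta(\tilde a)=\mathcal W_\theta\ge1-4\eta$.
2. It is nearly identifiable: $\operatorname{diam}(\tilde a)\le2^{-2^{m-1}}$.
3. If $N\le2^{2^m}$, then $pot^N_\theta(\tilde a)=0$. Moreover, under every compatible model, every valid rule returns an interval containing $[L_\theta,U_\theta]$ with probability above $3/4$.
4. For every $N\ge1$, we have $\mathcal W^N_\theta(\tilde a)\ge(1-4\eta)N^{-1/2^m}$.

**Example 4.2.** With $g=2$, $d=4$ and $\eta=2^{-9}$, the graph has 33 variables and the potency exceeds $0.99$. A trial with $2^{65536}>10^{19728}$ participants guarantees no tightening.

Parts 1 and 2 limit any approximate version of the identifiability rule. They also affect numerical evaluation. If the constraint $Q_{\tilde a}(M)=Q_{\tilde a}(M')$ is relaxed by a tolerance of $2^{-2^{m-1}}$, the coupled program reports potency zero.

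The next result shows that exact potency can also lead to the wrong choice.

**Corollary 4.3 (Selecting the Wrong Arm).** On the same graph, let $\tilde a_x=P(L,Y\mid do(X{=}x))$ for $x\in\{0,1\}$, where $L$ is a two-bit covariate. There is a strictly positive observational distribution for which every outcome of $\tilde a_1$ identifies the ATE and no outcome of $\tilde a_0$ does. However, for all $N\le2^{2^m}$,

$$
pot^N_\theta(\tilde a_1)\le\eta^2,\qquad pot^N_\theta(\tilde a_0)\ge1-5\eta-3/\sqrt N.
$$

With these two candidates and a budget for one, $\tilde a_1$ is the unique solution of the max-potency problem. It remains so if worst-case width is replaced by expected or best-case width.

## 5 Constructing the Instance

**Strategy overview.** We store numbers as means of products of potential outcomes, which no single observation reveals. Tests on these products force the numbers to follow the map $\beta\mapsto2\beta(1-\beta)$, which squares $1-2\beta$. The treatment mechanism makes $P$ certify every test. It also ties the first number of the orbit to the control arm and the last to the treated arm.

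### 5.1 The Graph

The roots are mutually independent bits, grouped into blocks.

| Variable | Description | Observed parents |
|---|---|---|
| $S_1,\dots,S_g$ | $d$ fair bits each | none |
| $I_1,\dots,I_g$ | 5 fair bits each | none |
| $K$ | $8+\lceil\log g\rceil$ fair bits | none |
| $L$ | 2 Bernoulli($\eta$) bits | none |
| $Z_p$, $1\le p\le g$ | proxy in $\{\pm1\}$ | $I_p$ and all $S_{p'}$ with $p'\ne p$ |
| $X$ | treatment in $\{0,1\}$ | $S_1,\dots,S_g,K,L$ |
| $Y$ | outcome in $\{0,1\}$ | $X,L$ |

The bidirected edges are $X\leftrightarrow Y$ and $X\leftrightarrow Z_p$ for all $p$. We read $L$ as a *stratum* in $\{0,1,2,3\}$, with probabilities $\pi_0=(1-\eta)^2$, $\pi_1=\pi_2=\eta(1-\eta)$ and $\pi_3=\eta^2$.

**Slots.** Regard $S=(S_1,\dots,S_g)$ as a point of the grid $[2^d]^g$. The parents of $Z_p$ specify a grid line in direction $p$ and one of 32 values of $I_p$. We call such a pair a *slot* on that line. The *sign* $\xi_e$ of a slot $e$ is the corresponding potential value of $Z_p$. For a set $J$ of slots, write $\chi_J=\prod_{e\in J}\xi_e$.

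Write $X_{sk\ell}$ and $Y_{x\ell}$ for the potential values of $X$ and $Y$ given their parents. A *view* at a grid point $s$ consists of one slot on each of the $g$ lines through $s$. Two facts hold in every SCM on this graph with the stated root law.

- **(F1)** The $g$ families of signs, one for each direction, and the family $(Y_{x\ell})_{x,\ell}$ are mutually independent. They depend on disjoint sets of exogenous variables.
- **(F2)** For each $(s,k,\ell)$ and each view at $s$, the distribution $P$ determines the joint law of the signs of the view, of $X_{sk\ell}$, and of $Y_{x\ell}$ at $x=X_{sk\ell}$. These laws are the conditionals of $P$ given the roots.

The variable $X_{sk\ell}$ is the same for all views at $s$, because no $I_p$ is a parent of $X$.

**Lemma 5.1 (Layout).** There are distinct lines $\lambda_1,\dots,\lambda_m$ in direction $g$, and distinct lines $\mu_1,\dots,\mu_{m-1}$ in other directions, such that $\mu_j$ meets $\lambda_j$ and $\lambda_{j+1}$.

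### 5.2 Hidden Arithmetic

**Definition 5.2 (Adder).** An *adder* is a set of six slots on one line, identified with the edges of the complete graph on $\{1,2,3,4\}$. Its *port* $r$ consists of the three edges at vertex $r$. Let $h_r$ be the product of their signs and let $u_r=\mathbb E h_r$. The adder is *calibrated* if

$$
\mathbb E[h_1h_2]=0,\qquad \mathbb E[h_1h_3]=\mathbb E[h_1h_4]=-\tfrac12 .
$$

Each port is a three-edge cut, and each $h_1h_r$ with $r\neq1$ is the product over a four-edge cut.

**Lemma 5.3.** A calibrated adder satisfies $u_1+u_2+u_3+u_4=0$ and $u_1+u_3\le1/2$. Conversely, suppose that four numbers satisfy

$$
\textstyle\sum_r u_r=0,\qquad |u_1+u_2|\le1,\qquad |u_1+u_3|\le\tfrac12,\qquad |u_1+u_4|\le\tfrac12 .
$$

Then they are the port means of a calibrated law under which $\mathbb E\chi_J=0$ for every edge set $J$ that is not a cut. The empty set counts as a cut.

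**The circuit.** For $\tau\in[0,1-2\eta]$, define

$$
\beta_0=\eta+\tau,\qquad \beta_j=\tfrac12\Big(1-(\tau/2)^{2^{j-1}}\Big)\quad(1\le j\le m). \tag{1}
$$

Put $\rho_{01}=\beta_0$, $\rho_{00}=1-\beta_0$, $\rho_{11}=\beta_m$ and $\rho_{10}=1-\beta_m$. Table 1 lists the adders and their intended port means.

*Table 1: The adders.*

| Adder | Line | $u_1$ | $u_2$ | $u_3$ | $u_4$ |
|---|---|---|---|---|---|
| $B_j$, $0\le j\le m$ | $\lambda_{\max(j,1)}$ | $\beta_j/4$ | $(1-\beta_j)/4$ | $-1/4$ | $0$ |
| $C$ | $\lambda_1$ | $\beta_0/16$ | $\beta_1/4$ | $-(2+\eta)/16$ | $0$ |
| $A_j$, $1\le j<m$ | $\mu_j$ | $\frac1{32\beta_j}$ | $\frac1{32(1-\beta_j)}$ | $-\frac1{16\beta_{j+1}}$ | $0$ |
| $R_{xy}$, $x,y\in\{0,1\}$ | $\mu_1$ if $x=0$; $\mu_{m-1}$ if $x=1$ | $\frac{\eta}{\rho_{xy}}-1$ | $-\frac{\eta}{\rho_{xy}}$ | $1/2$ | $1/2$ |

Each line of the layout carries at most three adders, which we place on disjoint slots. Four further slots on each such line form its *pad*.

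**Tests.** A *test* is an equation $\mathbb E\chi_T=\kappa$. We use three kinds.

1. *Pins.* The product over each pad has mean $1/2$. Each port with a constant entry in Table 1 has that mean.
2. *Calibrations.* For each adder, choose a line of the layout that crosses its line. The products of $h_1h_2$, $h_1h_3$ and $h_1h_4$ with that line's pad product have means $0$, $-1/4$ and $-1/4$.
3. *Links.* Here $T$ is the union of two ports on crossing lines, so by (F1) the test fixes the product of their means. The links are

$$
\begin{aligned}
&u_1(A_j)u_1(B_j)=u_2(A_j)u_2(B_j)=\tfrac1{128},\qquad u_3(A_j)u_1(B_{j+1})=-\tfrac1{64}\qquad(1\le j<m),\\
&u_2(R_{01})u_1(B_0)=u_2(R_{00})u_2(B_0)=u_2(R_{11})u_1(B_m)=u_2(R_{10})u_2(B_m)=-\tfrac\eta4,\\
&u_1(C)u_2(R_{01})=-\tfrac\eta{16},\qquad u_2(C)u_1(A_1)=\tfrac1{128}.
\end{aligned}
$$

Every $\kappa$ is an integer multiple of $\eta/16$, satisfies $|\kappa|\le1/2$, and does not depend on $\tau$.

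**The intended law.** Define a law $\nu_\tau$ on all signs as follows. Each adder has the law of Lemma 5.3 with the means of Table 1. Each pad $J$ has density $1+\chi_J/2$ relative to uniform signs. Unused slots are fair. All these pieces are independent.

**Lemma 5.4 (Circuit).** For every $\tau\in[0,1-2\eta]$, the law $\nu_\tau$ exists and passes all tests. If the signs of an SCM on the graph pass all tests, then its port means are those of Table 1 for some $\tau\in[0,1-2\eta]$.

**Checks.** We split each test into three or four *checks* whose product is $\chi_T$. The checks of a pin are the signs of its slots. In a calibration or link, $T$ has two halves of equal size on different lines. We match their slots in pairs, and each check is the product of the signs in one pair.

Locate each test at a grid point on its line or lines. Each check is then a function of some view at that point.

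**Lemma 5.5 (Hiding).** Fix a test $\mathbb E\chi_T=\kappa$ and a view at its location. The joint law under $\nu_\tau$ of all its checks and the signs of the view is the same as under the density $1+\kappa\chi_T$ relative to uniform signs. In particular, it does not depend on $\tau$.

### 5.3 The Treatment Mechanism

We now define an SCM $M_\tau$. The latent on $X\leftrightarrow Z_p$ holds the signs in direction $p$, drawn from $\nu_\tau$. The latent on $X\leftrightarrow Y$ holds eight independent bits $Y_{x\ell}$. For $x\in\{0,1\}$, the bit $Y_{xx}$ has law $\Pr(Y_{xx}=y)=\rho_{xy}$. The six bits with $\ell\ne x$ are fair.

The treatment sees all these latents. Using its private noise, it generates events $F_{x\ell}$ that occur with probability $\eta/\Pr(Y_{x\ell}=y)$ when $Y_{x\ell}=y$. This ratio is at most 1, and

$$
\Pr(F_{x\ell},\,Y_{x\ell}=y)=\eta\qquad(y=0,1). \tag{2}
$$

At each $(s,\ell)$, the value of $K$ selects one of the following rules.

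- **Neutral rules.** At every $s$ there is one for each $x\in\{0,1\}$ with $x\ne\ell$ and each $y$. Set $X=1-x$ if $Y_{x\ell}\ne y$ and $F_{1-x,\ell}$ occurs. Otherwise set $X=x$.
- **Test rules.** In stratum 2 there is one for each test located at $s$ and each sign pattern $\sigma$ of its checks. Let $\Delta$ be the Hamming distance between the checks and $\sigma$. Set $X=1$ with probability $1$, $1/2$ or $0$ according as $\Delta=0$, $\Delta=1$ or $\Delta\ge2$.
- **Readout rules.** In stratum $x\in\{0,1\}$, at one point of the line of $R_{xy}$, there is one for each $y$ and each $\sigma\in\{\pm1\}^3$ with product 1. Let $\Delta$ be the Hamming distance between $\sigma$ and the signs in port 1 of $R_{xy}$, and put $\alpha=\eta/(2\rho_{xy})\le1/2$. Set $X=x$ in the following two cases, and $X=1-x$ otherwise:
  - $\Delta=0$ and $Y_{xx}=y$;
  - $\Delta=1$, $F_{xx}$ occurs, and an independent coin of probability $1/(2(1-\alpha))$ succeeds.

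There are enough values of $K$. Charge each pin or calibration to the line of the pad or adder being tested, and each link to the line of its first-named adder. A line is charged at most ten four-check tests and ten three-check tests, which give 240 rules. Hence no $(s,\ell)$ has more than $240g+4\le256g$ rules. For each $(s,\ell)$, fix a surjection from the values of $K$ onto its rules.

**Lemma 5.6.** All models $M_\tau$ induce the same distribution $P$. Its entries are positive integer multiples of $\eta^32^{-n-6}$ and at most $2^{4-n}$.

The final lemma controls all compatible models, including those that look nothing like $M_\tau$.

**Lemma 5.7 (Rigidity).** For every SCM compatible with $P$ there is a $\tau\in[0,1-2\eta]$ such that

$$
\Pr(Y_{00}=1)=\beta_0,\qquad \Pr(Y_{11}=1)=\beta_m,\qquad \Pr(Y_{x\ell}=1)=\tfrac12\quad(\ell\ne x).
$$

Consequently, in every compatible model,

$$
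P(Y{=}1\mid do(X{=}1))=\frac12-\frac{\pi_1}2\Big(\frac\tau2\Big)^{2^{m-1}},\qquad
\theta=\pi_0\Big(\frac12-\eta-\tau\Big)-\frac{\pi_1}2\Big(\frac\tau2\Big)^{2^{m-1}}. \tag{3}
$$

The query moves almost one-for-one with $\tau$, while the trial sees only a very high power of $\tau/2$. Appendix A.8 derives Theorem 4.1 from this.

## 6 A Matching Upper Bound

**Theorem 6.1.** There is an absolute constant $c$ with the following property. Let $\mathcal G$ have $n$ binary variables, and let the entries of $P$ be rational with a common denominator of at most $2^b$, where $b\ge1$. Let $\theta$ be a query, $a$ a nonempty set of trials, and $q\ge2$ an integer. Put

$$
\Gamma=2^{c|a|n^32^n},\qquad \varepsilon=(q2^b)^{-\Gamma}.
$$

1. If $\operatorname{diam}(a)\le\varepsilon$, then $pot_\theta(a)\le1/q$.
2. If $N\ge80|a|/\varepsilon^2$, then $pot^N_\theta(a)\ge pot_\theta(a)-1/q$.

No positivity assumption is needed here. Some dependence on $b$ is necessary: by (4) in Appendix A.8, the required sample size in our example diverges as $\eta\to0$ on a fixed graph.

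**Corollary 6.2.** Consider all instances with $n$ binary variables, one trial, and a common denominator of at most $4^n$. Let $N^*(n)$ be the least $N$ for which $pot^N_\theta\ge pot_\theta-1/2$ on every instance. Let $\delta^*(n)$ be the supremum of all $\delta$ for which diameter at most $\delta$ implies $pot_\theta\le1/2$ on every instance. Then both

$$
\log\log\log N^*(n)\qquad\text{and}\qquad\log\log\log\frac1{\delta^*(n)}
$$

lie between $n-O(\sqrt n)$ and $n+O(\log n)$.

## 7 Conclusion

Potency describes the limit of infinitely large trials, and Theorem 6.1 bounds how fast that limit is approached. Theorem 4.1 shows that the triple exponential in this bound is unavoidable, even for the ATE, a fully recorded single-arm trial, and an exactly known distribution within a constant factor of uniform. For the same reason, a general rule that prunes by diameter alone must use a triply exponentially small tolerance. A practical finite-sample guarantee must therefore restrict the instances or account for sample size in the objective, as Definition 3.1 does.

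**Limitations.** i) The hard distributions are engineered to make many inequality constraints tight, and we claim nothing about typical distributions. ii) The lower bound concerns the selected trial; a two-arm trial would estimate the ATE at the usual rate. iii) Corollary 6.2 is sharp to first order in the third logarithm, and the second-order term remains open.

# Appendix

## A Omitted Proofs

### A.1 Proof of Lemma 3.3

Under $M$, the rule misses $\theta(M)$ with probability at most $0.05$, and misses $\theta(M')$ with probability at most $0.05+\delta$. So it covers both with probability at least $0.9-\delta>0$, and on that event its length is at least $|\theta(M)-\theta(M')|$.

Pairs with equal outcomes have $\delta=0$, which gives $\mathcal W^N_\theta(a)\ge\mathcal W_\theta(a)$. The constant rule $[L_\theta,U_\theta]$ gives $\mathcal W^N_\theta(a)\le\mathcal W_\theta$. ∎

### A.2 Proof of Lemma 5.1

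List $[2^d]^{g-1}$ as $\omega_1,\dots,\omega_m$ in reflected Gray-code order, so that consecutive points differ in exactly one coordinate. Put $\lambda_j=\{\omega_j\}\times[2^d]$.

An axis-parallel line of $[2^d]^{g-1}$ has $2^d$ points, so it contains at most $2^d-1$ of the steps $\{\omega_j,\omega_{j+1}\}$. Give each step a height $t_j\in[2^d]$, using distinct heights for steps on the same line. Let $\mu_j$ be the line through $(\omega_j,t_j)$ and $(\omega_{j+1},t_j)$. Two such lines differ either in their projection or in their height. ∎

### A.3 Proof of Lemma 5.3

Every edge belongs to two ports, so $h_1h_2h_3h_4=1$. Thus the four signs either all agree or sum to zero, and $h_1\sum_rh_r\in\{0,4\}$. Calibration gives this variable mean $1+0-\frac12-\frac12=0$. Hence $\sum_rh_r=0$ almost surely. Also,

$$
u_1+u_3\le\mathbb E|h_1+h_3|=1+\mathbb E[h_1h_3]=\tfrac12 .
$$

For the converse, choose $r\in\{2,3,4\}$ with probabilities $(w_2,w_3,w_4)=(\frac12,\frac14,\frac14)$. Draw a sign $h_1$ with conditional mean $(u_1+u_r)/(2w_r)\in[-1,1]$. Set $h_r=h_1$ and set the other two signs to $-h_1$.

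Then $\mathbb E[h_1h_r]=2w_r-1$, as calibration requires, and $\mathbb E[h_1+h_r]=u_1+u_r$. Since $\sum_rh_r=0=\sum_ru_r$, these equations give $\mathbb Eh_r=u_r$ for all four ports.

Finally, draw the edge signs uniformly among those with vertex products $h_1,\dots,h_4$. Such signs exist because the graph is connected and $\prod_rh_r=1$. The resulting law is invariant under flipping all signs on a cycle. An edge set $J$ that is not a cut meets some cycle in an odd number of edges, so $\mathbb E\chi_J=0$. ∎

### A.4 Proof of Lemma 5.4

With $\tau=\beta_0-\eta$, formula (1) is equivalent to

$$
\beta_0+4\beta_1=2+\eta,\qquad \beta_{j+1}=2\beta_j(1-\beta_j)\quad(1\le j<m).
$$

Indeed, these equations say that $1-2\beta_1=\tau/2$ and $1-2\beta_{j+1}=(1-2\beta_j)^2$. They are also the conditions for rows $C$ and $A_j$ of Table 1 to sum to zero. The other rows sum to zero identically.

**Existence.** For $\tau\in[0,1-2\eta]$ we have $\beta_0\in[\eta,1-\eta]$ and $\beta_j\in[\frac14,\frac12]$ for $j\ge1$. So all entries in rows $B_j$, $C$ and $A_j$ have absolute value at most $1/4$. In row $R_{xy}$, we have $u_1+u_2=-1$ and

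$$
u_1+u_3=u_1+u_4=\eta/\rho_{xy}-\tfrac12\in[-\tfrac12,\tfrac12].
$$

Lemma 5.3 therefore applies to every row. The tests hold by substitution.

**Converse.** By (F1) and the pad pins, the calibration tests make every adder calibrated. So the four means of each adder sum to zero.

Define $\beta_j=4u_1(B_j)$, and define $\rho_{xy}$ from $\beta_0$ and $\beta_m$ as before. The pins and the zero sum give row $B_j$. The links have nonzero right-hand sides, so no denominator in Table 1 vanishes. They determine the nonconstant entries of $A_j$, then $u_2(R_{xy})$, and then the nonconstant entries of $C$, all as in the table. The zero sum for $R_{xy}$ gives $u_1(R_{xy})$. The zero sums for $C$ and $A_j$ give (1).

It remains to bound $\tau$. In $R_{xy}$, the inequalities $u_1\ge-1$ and $u_1+u_3\le1/2$ give $0<\eta/\rho_{xy}\le1$. Hence $\beta_0\ge\eta$ and $1-\beta_0\ge\eta$. ∎

### A.5 Proof of Lemma 5.5

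Call a set of slots *admissible* if it meets each adder in a cut, contains all or none of each pad, and contains no unused slot. Admissible sets are closed under symmetric difference, and $T$ is admissible. On each line, an admissible set has either no slots or at least three. Under $\nu_\tau$, we have $\mathbb E\chi_J=0$ unless $J$ is admissible.

Suppose the test has $r\in\{3,4\}$ checks. A product of $t$ distinct checks and some signs of the view equals $\chi_J$ for some $J$. Suppose that $J$ is admissible. Each check, and the view, uses at most one slot per line.

- If $t\le1$, then $J$ has at most two slots per line. So $J=\emptyset$.
- If $t\ge r-1$, then $J\triangle T$ has at most two slots per line. So $J=T$.
- Otherwise $r=4$ and $t=2$. Every four-check test contains a pad, and $J$ meets this pad in one, two or three slots. This contradicts admissibility.

Thus the product has mean $1$ if $J=\emptyset$, mean $\kappa$ if $J=T$, and mean $0$ otherwise. The density $1+\kappa\chi_T$ gives the same means. The means of all products determine the joint law of a family of signs. ∎

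### A.6 Proof of Lemma 5.6

Fix the roots, and hence a rule and a view. The signs of the view are independent and fair. We show that every cell of the joint law of the view, $X$ and $Y$ is a positive multiple of $\eta2^{-g-10}$ that does not depend on $\tau$.

**Neutral rule.** The pair $(X,Y)$ is independent of the view. By (2), it equals $(x,y)$ with probability $1/2$, equals $(x,1-y)$ with probability $1/2-\eta$, and takes each remaining value with probability $\eta/2$.

**Test rule.** The outcome $Y$ is an independent fair bit. By Lemma 5.5, the joint law of $X$ and the view does not depend on $\tau$.

Under uniform signs, the view determines at most one check and leaves the others independent and fair. Since $1+\kappa\chi_T\ge1/2$, the event $\Delta=1$ has positive probability jointly with every value of the view. On this event both values of $X$ occur, so all cells are positive. Each is a multiple of $(\eta/16)\cdot2^{-4-g}\cdot\frac14=\eta2^{-g-10}$.

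**Readout rule.** Each pattern of port 1 has probability $\alpha/4$ if its product is $1$, and $(1-\alpha)/4$ otherwise. On the event $X=x$, the pair (port pattern, $Y$) takes seven values.

- The value $(\sigma,y)$ has mass $(\alpha/4)\rho_{xy}=\eta/8$.
- Each of the three neighbors of $\sigma$, with either value of $Y$, has mass $\frac{1-\alpha}4\cdot\eta\cdot\frac1{2(1-\alpha)}=\eta/8$, by (2).

Any single slot $e$ outside the port is fair and independent of the port's signs. To see this, add $e$ to a subset of the port. The resulting set differs from the empty set or from the port in one or two slots, so it is not admissible in the sense of Appendix A.5.

The seven masses therefore determine the cells with $X=x$, which are multiples of $\eta2^{-g-3}$. They are positive because each slot of the port takes both values among the neighbors of $\sigma$.

For each value of the view, the mass with $X=1-x$ is $2^{-g}$ minus the mass with $X=x$. It is at least $2^{-g}(1-7\eta/4)>0$. It splits equally between the two values of $Y$, since $Y_{1-x,x}$ is an independent fair bit.

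**The roots.** There are $n-g-4$ fair root bits, and each $\pi_\ell$ is a multiple of $\eta^2$. So each entry of $P$ is a positive multiple of

$$
\eta^2\,2^{-(n-g-4)}\cdot\eta2^{-g-10}=\eta^32^{-n-6}.
$$

It is at most $2^{-(n-g-4)}2^{-g}=2^{4-n}$. ∎

### A.7 Proof of Lemma 5.7

Let $M$ be any compatible SCM. All random variables below are those of $M$.

**Tests.** Fix a test and a pattern $\sigma$, and let $(s,k,2)$ select the corresponding rule. Pointwise,

$$
\mathbf 1\{\Delta=0\}\ \ge\ X_{sk2}\,(1-\Delta).
$$

The distance $\Delta$ is a sum of indicators, one for each check, and each check is a function of a view at $s$. By (F2), the expectation of the right-hand side is determined by $P$.

In $M_0$ the inequality is an equality, because the rule gives $X=1$ when $\Delta=0$ and $X=0$ when $\Delta\ge2$. So the checks equal $\sigma$ with at least as much probability in $M$ as in $M_0$. These probabilities sum to one over $\sigma$ in both models, so the two laws agree.

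Thus $M$ passes every test. By Lemma 5.4, its port means are those of Table 1 for some $\tau\in[0,1-2\eta]$. In particular, port 1 of $R_{xy}$ satisfies $\Pr(h_1=1)=\eta/(2\rho_{xy})$.

**Readouts.** Let $(s,k,x)$ select the readout rule for $y$ and $\sigma$. Pointwise,

$$
\mathbf 1\{\Delta=0,\ Y_{xx}=y\}\ \ge\ \mathbf 1\{X_{skx}=x,\ Y_{xx}=y\}\,(1-\Delta).
$$

By (F2), the right-hand side has the same expectation as in $M_0$, namely $\eta/8$. Summing over the four patterns $\sigma$ and using (F1) gives

$$
\Pr(h_1=1)\Pr(Y_{xx}=y)\ge\eta/2 .
$$

Hence $\Pr(Y_{xx}=y)\ge\rho_{xy}$ for both $y$. Since $\rho_{x0}+\rho_{x1}=1$, equality holds.

**Neutral pairs.** For $\ell\ne x$ and each $y$, let $(s,k,\ell)$ select the corresponding neutral rule. Then

$$
\Pr(Y_{x\ell}=y)\ge P(X{=}x,Y{=}y\mid s,k,\ell)=\tfrac12 .
$$

So $Y_{x\ell}$ is fair. ∎

### A.8 Proof of Theorem 4.1

The graph has $gd+5g+(8+\lceil\log g\rceil)+2+g+2=n$ variables. Lemma 5.6 gives the claims about $P$. By Lemmas 5.6 and 5.7, the values of $\tau$ attained by compatible models are exactly $[0,1-2\eta]$. Write $\theta(\tau)$ for the value of the query in (3).

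**Part 1.** Both expressions in (3) are strictly decreasing in $\tau$. So the outcome of the trial determines $\tau$, and hence $\theta$. Moreover,

$$
\mathcal W_\theta=\theta(0)-\theta(1-2\eta)\ge(1-\eta)^2(1-2\eta)\ge1-4\eta .
$$

**Part 2.** Consider first the trial that records every variable other than $X$. In any compatible model, the roots and proxies keep their observational law, because they are not descendants of $X$. Given the roots, $Y$ is independent of the proxies by (F1). It is fair outside stratum 1 and has mean $\beta_m$ in stratum 1.

So the outcome is a law $Q_\tau$ that depends only on $\tau$, and

$$
\|Q_\tau-Q_{\tau'}\|_1=\pi_1\big|(\tau/2)^{2^{m-1}}-(\tau'/2)^{2^{m-1}}\big|\le2^{-2^{m-1}} .
$$

Recording fewer variables cannot increase the $\ell_1$ distance, which bounds the Euclidean distance.

**Part 3.** The same description gives $\chi^2(Q_\tau\,\|\,Q_0)=\pi_1(\tau/2)^{2^m}$. Relative entropy in nats is at most $\chi^2$ and adds over independent draws. Pinsker's inequality therefore yields

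$$
\operatorname{TV}\big(Q_\tau^{\otimes N},Q_0^{\otimes N}\big)\le\sqrt{\tfrac12N\eta\,(\tau/2)^{2^m}} . \tag{4}
$$

This also holds when fewer variables are recorded. For $N\le2^{2^m}$, the right-hand side is at most $1/16$ for every $\tau$.

Apply Lemma 3.3 to $M_0$ and $M_{1-2\eta}$. It gives $\mathcal W^N_\theta(\tilde a)=\mathcal W_\theta$. It also shows that a valid rule contains $[L_\theta,U_\theta]$ with probability at least $0.9-1/16$ under $M_0$. By (4), this probability is at least $0.9-1/8>3/4$ under every compatible model.

**Part 4.** Take $\tau=(1-2\eta)N^{-1/2^m}$. The right-hand side of (4) is again at most $1/16$. Lemma 3.3 gives

$$
\mathcal W^N_\theta(\tilde a)\ge\theta(0)-\theta(\tau)\ge\pi_0\tau\ge(1-4\eta)N^{-1/2^m}. \qquad∎
$$

### A.9 Proof of Corollary 4.3

In stratum 3, keep only the neutral rules with $x=0$, and let $\Pr(Y_{13}=1)=\zeta$ be any number in $[\eta,1-\eta]$. By (2) and the proof of Lemma 5.6, the resulting observational distribution is positive and depends on neither $\tau$ nor $\zeta$.

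The proof of Lemma 5.7 applies to every $Y_{x\ell}$ other than $Y_{13}$. So every compatible model has query value $\theta(\tau)+\eta^2(\zeta-\frac12)$ for some $\tau\in[0,1-2\eta]$ and $\zeta\in[0,1]$.

The outcome of $\tilde a_1$ reveals $\beta_m$ and $\zeta$, so it identifies the query. The outcome of $\tilde a_0$ depends only on $\tau$, so it always leaves width at least $\eta^2(1-2\eta)$.

Let $w=\theta(0)-\theta(1-2\eta)$. Then $1-4\eta\le w\le\mathcal W_\theta\le w+\eta^2$. Applying (4) and Lemma 3.3 to models with $\zeta=1/2$ gives $\mathcal W^N_\theta(\tilde a_1)\ge w$. Hence $pot^N_\theta(\tilde a_1)\le\eta^2$.

Finally, $P(Y{=}1\mid do(X{=}1))$ lies in a known interval of length at most $\eta^2+\eta/2\le\eta$. By Hoeffding's inequality, $\tilde a_0$ gives a 95% interval of length $3/\sqrt N$ for $P(Y{=}1\mid do(X{=}0))$. Subtracting the two intervals gives $\mathcal W^N_\theta(\tilde a_0)\le\eta+3/\sqrt N$. ∎

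### A.10 Proof of Theorem 6.1

We use the following result.

> **Theorem (Jeronimo et al., 2013, Theorem 1).** Let a subset of $\mathbb R^v$, $v\ge2$, be defined by $t$ polynomial equations and weak inequalities, and let $f$ be a further polynomial. Suppose all these polynomials have integer coefficients of absolute value at most $H$ and degree at most an even integer $D$. If the minimum of $f$ on a compact connected component of the set is nonzero, then its absolute value is at least
> $$\big(2^{4-v/2}\tilde HD^v\big)^{-v2^vD^v},\qquad\text{where }\tilde H=\max\{H,2v+2t\}.$$

We first prove that, for compatible $M$ and $M'$,

$$
\|Q_a(M)-Q_a(M')\|_2\le\varepsilon\quad\Longrightarrow\quad\theta(M)-\theta(M')\le\mathcal W_\theta(a)+1/q . \tag{5}
$$

**Reducing the latents.** There are $\Lambda\le n^2$ exogenous variables. The vector formed by the observational law, $Q_a$ and $\theta$ has at most $(|a|+1)2^n+1$ coordinates. It is the average, over any one exogenous variable, of the vectors obtained by fixing that variable.

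By Carathéodory's theorem, that variable can be replaced by one with at most $(|a|+1)2^n+2$ values without changing the vector. Do this for each exogenous variable in turn, in both $M$ and $M'$. Add values of probability zero so that each has exactly this many values.

**The polynomial system.** Fix the structural functions of the two reduced models, and let their

$$
v=2\Lambda\big((|a|+1)2^n+2\big)
$$

exogenous probabilities vary. Every coordinate of either vector is a polynomial with coefficients in $\{0,\pm1\}$. Each of its monomials contains one probability from each exogenous variable of that model.

Let $w$ be the least multiple of $1/q$ strictly above $\mathcal W_\theta(a)$. Let $\Omega$ be the set of parameter values for which both models induce $P$ and their query values satisfy $\theta-\theta'\ge w$. This set is compact. The polynomial $f=\|Q_a-Q_a'\|_2^2$ is strictly positive on $\Omega$, by the definition of $\mathcal W_\theta(a)$.

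Counting the simplex constraints, $\Omega$ is defined by at most $v+2\Lambda+2^{n+1}+1\le3v$ constraints. All degrees are at most $D=2\Lambda$. After clearing denominators, the constraints have coefficients at most $\max\{2^b,3q\}$ in absolute value. The coefficients of $f$ are at most $|a|2^{n+\Lambda}$ in absolute value, since a monomial arises from at most $2^\Lambda$ ordered pairs in each square.

Suppose the conclusion of (5) fails. Then the reduced pair lies in $\Omega$. Applying the cited theorem to its component gives

$$
\|Q_a(M)-Q_a(M')\|_2^2\ \ge\ \big(16\tilde H(2\Lambda)^v\big)^{-v(4\Lambda)^v}.
$$

Since $v=O(|a|n^22^n)$, the base is at most $(q2^b)^{O(|a|n^32^n)}$, and $v(4\Lambda)^v\le2^{O(|a|n^32^n)}$. For a large enough absolute constant $c$, the right-hand side exceeds $\varepsilon^2$. This proves (5).

**Part 1.** If $\operatorname{diam}(a)\le\varepsilon$, then (5) applies to every compatible pair. So $\mathcal W_\theta\le\mathcal W_\theta(a)+1/q$.

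**Part 2.** Let $\widehat Q$ be the vector of empirical frequencies. Return the smallest closed interval containing $\theta(M)$ for all compatible $M$ with $\|Q_a(M)-\widehat Q\|_2\le\varepsilon/2$. If there is no such model, return a single point. By (5), the length is at most $\mathcal W_\theta(a)+1/q$.

Under the true model $M$, we have $\mathbb E\|\widehat Q-Q_a(M)\|_2^2\le|a|/N$. By Markov's inequality, the rule fails to cover with probability at most $4|a|/(N\varepsilon^2)\le0.05$. ∎

### A.11 Proof of Corollary 6.2

For the upper bounds, apply Theorem 6.1 with $|a|=1$, $b=2n$ and $q=2$. Both $\log\log N^*(n)$ and $\log\log(1/\delta^*(n))$ are then $O(n^32^n)$.

For the lower bounds, let $n$ be large and take

$$
\eta=2^{-7},\qquad g=\lfloor\sqrt n\rfloor,\qquad d=\Big\lfloor\frac{n-\lceil\log g\rceil-12}{g}\Big\rfloor-6 .
$$

Add isolated fair bits to the instance of Theorem 4.1 until it has $n$ variables, and let the trial record only $Y$. The entries of $P$ have common denominator $2^{n+27}\le4^n$, and the potency exceeds $1/2$.

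Parts 2 and 3 of Theorem 4.1 give $\delta^*(n)\le2^{-2^{m-1}}$ and $N^*(n)>2^{2^m}$. Since $\log m=d(g-1)=n-O(\sqrt n)$, the claim follows. ∎
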